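# The Smallest Normal Cone for the Maximum Principle with State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far the state-constraint term in the nonsmooth maximum principle of Vinter and Pappas can be reduced. Under their hypotheses the multiplier may be taken in a cone of essential normals. This cone disregards null sets of times, and is Clarke's normal cone when the constraint is independent of time. For each individual constraint, at interior times along any arc which satisfies a cone condition, no ray of it can be omitted: every ray is the direction of the only multiplier of a problem with linear time-dependent dynamics and convex cost. We show also that, for a fixed closed set in which nearby points are joined by short paths, all problems have nonzero multipliers if and only if the set is epi-Lipschitzian.

## 1. INTRODUCTION

In [14] Vinter and Pappas treat the state constraint

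$$g(t,x(t))\le 0,\qquad t\in I, \tag{1.1}$$

where $I$ is closed and $g$ is Lipschitz continuous in $x$ and upper semicontinuous in $t$. They penalize the constraint and pass to the limit, assuming that the penalized values converge to the true one (hypothesis (H4)). The resulting costate equation is

$$-dp\in p\,\partial_xf\,dt+c\,\partial_xl\,dt-\gamma\,d\nu .$$

The derivatives of $f$ and $l$ are evaluated on the optimal trajectory $z$. Of $\gamma(t)$, however, one knows only that it is built from gradients of $g$ at points *near* $(t,z(t))$. Clarke [3] removed (H4) and retained only the nearby points where $g>0$. His set, which involves both limits and convex combinations, remains the standard one [1, 13].

One might suspect that these two operations come from the method of proof. Elsewhere they can be avoided: a derivative at the optimal point often suffices [6, 11], and the endpoint conditions hold with a nonconvex cone [9, 13]. Our purpose is to show that the state-constraint term admits neither improvement, and that this is so for *every* constraint which satisfies a cone condition.

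Theorem 3.1 records what can be gained: under (H4), null sets of times may be ignored in forming the limits. Theorem 3.2, the main result, shows that every direction which remains is needed. For a fixed epi-Lipschitzian set, it follows that Clarke's normal cone is the smallest cone with which the maximum principle is true. Here are two instances.

* For $\min\{x_1,x_2\}\le0$, the limiting normals at the origin form two rays. Yet every direction between them occurs in a multiplier which is unique up to scale, and even absolutely continuous.
* The set $x_2\le x_1^2\sin(1/x_1)$ has a tangent at the origin. Yet a smooth optimal trajectory, touching the boundary only there and only once, can force a costate jump in any prescribed direction within $45^\circ$ of the normal.

Section 6 concerns fixed sets for which the cone condition fails.

The idea is as follows. Before or after touching the boundary, the trajectory makes infinitely many small excursions, each of which just misses a nearby boundary point. We arrange that a competing trajectory is almost a translate of it during these excursions. The translation vector must then respect all the nearby normals at once, and hence their limits and convex combinations as well.

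The closest precedent is the theorem of Gould and Tolle [5], which identifies the polar of the contingent cone with the gradients of differentiable functions maximized at the point. Minimality theorems for limiting subdifferentials [7, 9] assume a closure property of the competing construction. We assume neither closure nor convexity; both are forced by the maximum principle. The examples of Bressan [2] and Sussmann [12] limit the choice of cone in the endpoint conditions, for specially constructed sets. Two devices are borrowed. Discarding null sets of times resembles the closure in measure of Dubovitskii and Milyutin (see [4]), and passing a smooth curve through a rapidly convergent sequence is standard [8].

## 2. NOTATION, ETC.

*Null* refers to Lebesgue measure, an *arc* is an absolutely continuous function on $[0,1]$, and $d_B$ is the distance to a set $B$. We write $\partial_x$ for Clarke's generalized Jacobian and put

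$$\bar\partial_xg(t,x)=\operatorname{co}\{\lim\gamma_i:\ \gamma_i\in\partial_xg(t_i,x_i),\ (t_i,x_i)\to(t,x)\}.$$

The set $\partial_x^>g(t,x)$ is defined likewise, with the added requirement $g(t_i,x_i)>0$.

Let $A(t)=\{x:g(t,x)\le0\}$ for $t\in I$, and $A(t)=\mathbb R^n$ otherwise. Let $G$ be the interior, relative to $[0,1]\times\mathbb R^n$, of the graph of $A$. An arc $z$ is *feasible* if $z(t)\in A(t)$ for all $t$. Its *contact times* are those for which $(t,z(t))\notin G$.

A *probe* is a triple $(s,y,\zeta)$ in which $\zeta$ is a unit proximal normal to $A(s)$ at $y\in A(s)$. That is, for some *radius* $r>0$,

$$\zeta\cdot(x-y)\le |x-y|^2/r\qquad\text{for all }x\in A(s). \tag{2.1}$$

For an open set $V$ of triples, let $T(V)$ be the set of times of the probes in $V$. Define

$$S(t,x)=\{\zeta:\ T(V)\text{ is not null, for every neighbourhood }V\text{ of }(t,x,\zeta)\}.$$

This is a compact set of unit vectors, empty if $(t,x)\in G$. The *cone of essential normals* $N(t,x)$ is the closed convex cone generated by $S(t,x)$. If $A$ is constant, $S$ consists of the unit limiting normals and $N$ is Clarke's normal cone [3].

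A feasible arc $z$ is *qualified* if there are a smooth function $e:[0,1]\to\mathbb R^n$ and $\delta>0$ such that

$$\big(s,\ y+h(e(s)+w)\big)\in G \tag{Q}$$

whenever $y\in A(s)$, $|y-z(s)|\le\delta$, $0<h\le\delta$ and $|w|\le1$. This is our cone condition. For constant $A$ and $z\equiv x_0$ it says that $A$ is epi-Lipschitzian at $x_0$, which is the case exactly when Clarke's normal cone at $x_0$ contains no line [10].

Finally, a compact nowhere dense set $E\subset(0,1)$ is *thin* if $T(V)\setminus E$ is not null whenever $T(V)$ is not null. Compact null subsets of $(0,1)$ are thin. If $A$ is constant the sets $T(V)$ are open, so every compact nowhere dense subset of $(0,1)$ is thin.

## 3. THE SMALLEST CONE

We consider the problem

$$(P)\qquad \min\Big\{\int_0^1l(t,x,u)\,dt:\ \dot x=f(t,x,u),\ u\in U(t),\ x(0)\in C_0,\ x(1)\in C_1,\ (1.1)\Big\},$$

with $C_0,C_1$ closed. In problem $(P_k)$ the constraint (1.1) is dropped and $k\int_Ig^+(t,x(t))\,dt$ is added to the cost. The hypotheses are those of [14], with state space $\mathbb R^n$.

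**(H1)** $f$ and $l$ are Lipschitz in $x$ with an integrable constant $\alpha(t)$, uniformly for $u\in U(t)$, and $g$ is Lipschitz in $x$ with constant $K$.

**(H2)** $f$ and $l$ are Lebesgue $\times$ Borel measurable in $(t,u)$, and $g$ is upper semicontinuous in $t$.

**(H3)** The graph of $U$ is Lebesgue $\times$ Borel measurable.

**(H4)** $\inf(P_k)\to\inf(P)$ as $k\to\infty$.

A *multiplier* for a solution $(v,z)$ is a triple $(c,p,\eta)$. Here $c\le0$, $p$ is left continuous and of bounded variation, and $\eta$ is an $\mathbb R^n$-valued measure carried by the contact times. It is required that

$$-dp\in p\,\partial_xf(t,z,v)\,dt+c\,\partial_xl(t,z,v)\,dt-d\eta, \tag{3.1}$$

$$p(0)\in N_{C_0}(z(0)),\qquad -p(1)-\eta(\{1\})\in N_{C_1}(z(1)), \tag{3.2}$$

$$v(t)\text{ maximizes }p(t)\cdot f(t,z(t),\cdot)+c\,l(t,z(t),\cdot)\text{ over }U(t)\text{ a.e.} \tag{3.3}$$

The cones in (3.2) are Clarke's. No restriction is placed on the direction of $\eta$.

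Let $\Gamma$ be any multifunction of $(t,x)$. We say that $(v,z)$ *satisfies the maximum principle with $\Gamma$* if it has a multiplier such that

$$d\eta=\gamma\,d\nu,\qquad \gamma(t)\in\Gamma(t,z(t))\quad\nu\text{-a.e.},\qquad (c,p,\nu)\ne0,$$

for some nonnegative measure $\nu$ carried by the contact times. We shall use Clarke's theorem ([3, Theorem 5.2.1]; see also [13, Chapter 9]): *under (H1)–(H3), with $I=[0,1]$, every solution satisfies the maximum principle with $\partial_x^>g$.*

**THEOREM 3.1.** *Under (H1)–(H4), every solution of $(P)$ satisfies the maximum principle with $\operatorname{co}S$. If $A$ is constant, (H4) is not needed.*

**THEOREM 3.2.** *Fix $g$ and $I$, with $g$ as in (H1) and (H2). Let $z_0$ be a qualified arc and $E$ a nonempty thin set. Let $d\eta=\gamma\,d\nu$ be a finite vector measure carried by $E$, where $\nu\ge0$ and $\gamma(t)\in N(t,z_0(t))$ $\nu$-a.e. Put $P(t)=-\eta([t,1])$.*

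*Then there is a feasible arc $z$, arbitrarily close to $z_0$ in $W^{1,1}$, which equals $z_0$ on $E$ and has no contact times outside $E$. There are, further, two problems with the constraint (1.1), $C_0=\{z(0)\}$ and $C_1=\mathbb R^n$, of the following forms:*

*(a) $\dot x=\dot z(t)+b(t)u$, $|u|\le1$, and $l=q(t)\cdot u+\varphi(x-z(t))$, where $b,q$ are $C^\infty$ and $\varphi$ is convex and $C^1$;*

*(b) $\dot x=u$, $u\in\mathbb R^n$, and $l$ is convex in $(x,u)$, strongly convex in $u$, and $C^1$ in $x$.*

*Each satisfies (H1)–(H4) and has $z$ as its only optimal trajectory. Its multipliers are exactly the nonnegative multiples of $(-1,P,\eta)$. If $A$ and $z_0$ are constant, $z$ may be taken $C^\infty$.*

**COROLLARY 3.3.** *Fix $g$ and $I$. Suppose that all solutions of all problems with this constraint which obey (H1)–(H4) satisfy the maximum principle with $\Gamma$. Let $(t,x)$ lie on a qualified arc, with $0<t<1$ and $0\notin\Gamma(t,x)$. Then every nonzero vector of $N(t,x)$ is a positive multiple of an element of $\Gamma(t,x)$.*

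There is a corresponding statement without (H4). Let $\bar S(t,x)$ be the set of $\zeta$ for which $(t,x,\zeta)$ is a limit of probes, and let $\bar N(t,x)$ be the closed convex cone it generates. Along a qualified arc, this is the cone furnished by Clarke's theorem for the function $d_{A(t)}(x)$.

**COROLLARY 3.4.** *If $\Gamma$ is valid for all problems with the given constraint which obey (H1)–(H3), then Corollary 3.3 holds with $\bar N$ in place of $N$, except for a countable set of times depending only on $g$ and $I$.*

Some comments on the restrictions are in order. If $0\in\Gamma(t,x)$, any arc in contact at $(t,x)$ satisfies the principle with $c=0$, $p=0$ and $\nu$ a unit mass, so nothing is being asserted. Thinness costs little: by Lemma 4.3, every measure on $(0,1)$ is carried by a thin set up to an arbitrarily small loss of mass.

As for (Q), it holds whenever the principle with $\bar\partial_xg$ is not vacuous in the way just described. Indeed, suppose $0\notin\bar\partial_xg(t,z(t))$ on the compact set $B=\{t\in I:g(t,z(t))=0\}$. Separation and a partition of unity give a smooth $e$ such that $\gamma\cdot e(s)\le-K-1$ for $\gamma\in\partial_xg(s,y)$, $s$ in an open neighbourhood $O$ of $B$, and $y$ near $z(s)$. For these $s$ the mean value theorem yields

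$$g(s,y+h(e(s)+w))\le g(s,y)-h.$$

The open set $\{g<0\}\cup\{s\notin I\}$ lies in $G$. It contains the points in (Q) for $s\in O$, and it contains a tube about $z$ over $[0,1]\setminus O$. Thus $z$ is qualified.

## 4. PRELIMINARY LEMMAS

We assume throughout that a feasible arc exists. Define

$$\hat g(t,x)=\inf_{J\ni t}\ \operatorname*{ess\,sup}_{s\in J}\,d_{A(s)}(x),$$

where $J$ ranges over relatively open subintervals of $[0,1]$ with rational ends. This function is finite, nonnegative, upper semicontinuous in $t$ and $1$-Lipschitz in $x$.

**LEMMA 4.1.** *There is a null set $Z$, empty if $A$ is constant, such that the following are equivalent for an arc $x$:*

*(i) $x(t)\in A(t)$ a.e.;*

*(ii) $\hat g(t,x(t))=0$ for all $t$;*

*(iii) $x(t)\in A(t)$ for all $t\notin Z$.*

*Proof.* For each $J$ and each rational point $y$, the number $d_{A(s)}(y)$ exceeds its essential supremum over $J$ only for a null set of $s\in J$. Let $Z$ be the union of these sets. By Lipschitz continuity in $y$, we have for every null set $Z'\supset Z$ and every $(t,y)$

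$$\hat g(t,y)=\inf_{J\ni t}\ \sup_{s\in J\setminus Z'}d_{A(s)}(y). \tag{4.1}$$

Hence (ii) implies (iii). Clearly (iii) implies (i). If (i) holds, then $d_{A(s)}(x(t))\le|x(s)-x(t)|$ for almost all $s$, which gives (ii). ∎

**LEMMA 4.2.** *If $\hat g(t,x)=0$, then $\partial_x^>\hat g(t,x)\subset\operatorname{co}S(t,x)$.*

*Proof.* Take $w\in\mathbb R^n$ and $a\in\mathbb R$ such that $\zeta\cdot w<a$ for all $\zeta\in S(t,x)$. The unit vectors with $\zeta\cdot w\ge a$ form a compact set disjoint from $S(t,x)$. By a finite covering, there is a null set $Z'\supset Z$ such that $\zeta\cdot w<a$ for all probes $(s,y,\zeta)$ with $s\notin Z'$ and $(s,y)$ near $(t,x)$.

Let $(s,x')$ be near $(t,x)$, with $s\notin Z'$ and $x'\notin A(s)$. By (4.1), a nearest point $y\in A(s)$ to $x'$ is near $x$. With $\zeta=(x'-y)/|x'-y|$, the triple $(s,y,\zeta)$ is a probe. Since $d_{A(s)}(x'+hw)\le|x'+hw-y|$, the upper right derivative of $d_{A(s)}$ at $x'$ in the direction $w$ is at most $a$. Consequently

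$$d_{A(s)}(x'+hw)\le d_{A(s)}(x')+ah$$

for small $h>0$, provided $d_{A(s)}(x'+hw)>h|w|$, since the segment then misses $A(s)$.

Let $s\to t'$ along a sequence which realizes $\hat g(t',x'+hw)$ in (4.1). For $(t',x')$ near $(t,x)$ we obtain

$$\hat g(t',x'+hw)\le\hat g(t',x')+ah\qquad\text{if }\hat g(t',x'+hw)>h|w|.$$

So all generalized gradients $\gamma$ of $\hat g$, at nearby points where $\hat g>0$, satisfy $\gamma\cdot w\le a$. The same is then true on $\partial^>_x\hat g(t,x)$, and the lemma follows by separation. If $S(t,x)$ is empty, take $w=0$ and $a=-1$. ∎

**LEMMA 4.3.** *For every finite nonnegative measure $\mu$ on $(0,1)$ and every $\varepsilon>0$, there is a thin set $E$ with $\mu((0,1)\setminus E)<\varepsilon$.*

*Proof.* Let $\{V_i\}$ be a countable base of open sets of triples. List as $B_1,B_2,\dots$ the rational subintervals of $(0,1)$ and those sets $T(V_i)$ which are not null.

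Almost every point of $B_i$ has the property that all its neighbourhoods meet $B_i$ in a set which is not null. Choose such a point which is not an atom of $\mu$, and an open interval $O_i$ about it with $\mu(O_i)<\varepsilon2^{-i-1}$. For small $a>0$ the set $E=[a,1-a]\setminus\bigcup O_i$ has the required measure.

No set $B_i\setminus E$ is null. Thus $E$ is nowhere dense. It is thin, because any $T(V)$ which is not null contains some $T(V_i)$ which is not null. ∎

We need a familiar fact about a compact set $E$. Suppose $\beta>0$ is bounded away from zero on compact subsets of $[0,1]\setminus E$. Then there is a smooth function $b$, of arbitrarily small $C^1$ norm, which vanishes to infinite order on $E$ and satisfies $0<b\le\beta$ off $E$. One sums bump functions supported in the complementary intervals, with rapidly decreasing coefficients. The product of $b$ with a bounded function which is locally constant off $E$ is again smooth.

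We now prepare the main estimate. Let $E\subset(0,1)$ be compact and nonempty, and let $\Sigma$ be a set of pairs $(t,\zeta)$ with $t\in E$ and $|\zeta|=1$. Suppose $Q_1,Q_2,\dots$ are finite sets of probes such that, for each $j$ and each $(t,\zeta)\in\Sigma$,

$$|s-t|\le2^{-j},\quad|\zeta'-\zeta|\le8^{-j}\qquad\text{for some }(s,y,\zeta')\in Q_j. \tag{4.2}$$

Fix a radius for each probe. Choose $m_j$ decreasing strictly to zero, with $m_j\le8^{-j}r$ for every radius $r$ belonging to $Q_j$. Choose $b$ as above, with

$$b\le m_1/2,\qquad b(s)\le8^{-j}m_{j+1}\quad\text{if }d_E(s)\le2^{-j}. \tag{4.3}$$

Choose $\rho$ on $[0,\infty)$ so that $\rho(0)=\rho'(0)=0$, the derivative $\rho'$ is continuous, bounded and nondecreasing, and $\rho'(m_{j+1}/4)=4\cdot2^{-j}$. Then $x\mapsto\rho(|x|)$ is convex, Lipschitz, $C^1$, and positive for $x\ne0$. Moreover

$$\rho(M/2)\ge2^{-j}M\qquad\text{for }M\ge m_{j+1}. \tag{4.4}$$

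**LEMMA 4.4.** *Let $z$ be an arc such that*

$$|z(s)-y|\le8^{-j}m_{j+1}\qquad\text{for all }j\text{ and all }(s,y,\zeta')\in Q_j. \tag{4.5}$$

*Let $\xi$ be an arc with $z(s)+\xi(s)\in A(s)$ at the times of all these probes. Put*

$$M=\max_E|\xi|,\qquad W=\int_0^1(|\dot\xi|-b)^+dt.$$

*If $m_{j+1}<M\le m_j$ and $W\le M/4$, then*

$$\zeta\cdot\xi(t)\le7\cdot8^{-j}M+W\quad\text{for }(t,\zeta)\in\Sigma,\qquad\int_0^1\rho(|\xi|)\,dt\ge4^{-j}M.$$

*Proof.* For $t\in E$ and $|s-t|\le2^{-j}$, (4.3) gives

$$|\xi(s)-\xi(t)|\le8^{-j}M+W\le M/2. \tag{4.6}$$

Taking $t$ with $|\xi(t)|=M$, we see that $|\xi|\ge M/2$ on an interval of length $2^{-j}$. The second assertion now follows from (4.4).

For the first, take the probe $(s,y,\zeta')$ given by (4.2), and let $x=z(s)+\xi(s)$. By (4.5) and (4.6), $|x-y|\le2M$. Hence (2.1) gives

$$\zeta'\cdot(x-y)\le4M^2/r\le4\cdot8^{-j}M.$$

Replace successively $x-y$ by $\xi(s)$, then $\xi(s)$ by $\xi(t)$, then $\zeta'$ by $\zeta$. The errors are at most $8^{-j}M$, $8^{-j}M+W$ and $8^{-j}M$, respectively. ∎

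## 5. PROOF OF THEOREMS 3.1 AND 3.2

*Proof of Theorem 3.1.* Consider a pair which is admissible for the problems $(P_k)$ and has $x(t)\in A(t)$ a.e. It pays no penalty, so by (H4) its cost is at least $\inf(P)$. If $A$ is constant the pair is feasible, and the same conclusion holds without (H4).

By Lemma 4.1, a solution of $(P)$ therefore also solves the problem with the constraint $\hat g(t,x(t))\le0$ on $[0,1]$. Apply Clarke's theorem to that problem, and then Lemma 4.2. The measure $\nu$ is carried by contact times, because $S$ is empty on $G$. ∎

We turn to Theorem 3.2. Let $e,\delta$ be as in (Q) for $z_0$, and put

$$L=\max|e|,\qquad D=(0,1)\setminus(E\cup Z),\qquad \Sigma=\{(t,\zeta):t\in E,\ \zeta\in S(t,z_0(t))\}.$$

*Construction of the Trajectory.*

Since $E$ is thin, for each $(t,\zeta)\in\Sigma$ the triple $(t,z_0(t),\zeta)$ is a limit of probes with times in $D$. For each $j$ take a finite $\frac12 8^{-j}$-net in $\Sigma$, and approximate each of its members by such a probe. This gives sets $Q_j$ satisfying (4.2).

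Fix a small $\theta>0$. We make these choices one after another and number them $(s_k,y_k,\zeta_k)$. We can then arrange that the times $s_k$ are distinct and that

$$|y_k-z_0(s_k)|\le\theta2^{-k}.$$

As $s_k\notin E$ and $d_E(s_k)\to0$, there are pairwise disjoint open intervals $J_k\subset(0,1)\setminus E$ centred at the $s_k$.

Now choose $m_j$, $b$ and $\rho$ as in Section 4. If the $k$th probe belongs to $Q_j$, take $h_k\in(0,\theta2^{-k}]$ with $2Lh_k\le8^{-j}m_{j+1}$, and put

$$\Delta_k=y_k+h_ke(s_k)-z_0(s_k).$$

By (Q), $(s_k,z_0(s_k)+\Delta_k)\in G$. After shrinking $J_k$ we have $z_0(s)+\Delta_k\in A(s)$ throughout $J_k$. Let $\chi_k\in C_c^\infty(J_k)$ rise monotonically from $0$ to the value $1$ at $s_k$, and then fall monotonically to $0$. Define

$$z_1=z_0+\sum_k\Big(\chi_k\Delta_k+2|\Delta_k|\chi_k(1-\chi_k)\,e\Big). \tag{5.1}$$

The $k$th term has supremum and total variation at most $C\theta2^{-k}$, where $C$ depends only on $e$. So $z_1$ is an arc, close to $z_0$ in $W^{1,1}$. For small $\theta$, all the uses of (Q) made here are within its range.

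The arc $z_1$ is feasible. To see this at $s\in J_k$, put $h=2|\Delta_k|\chi_k(1-\chi_k)$. The point $z_0(s)+\chi_k\Delta_k$ is within

$$\min\{\chi_k,1-\chi_k\}\,|\Delta_k|\le h$$

of one of the points $z_0(s)$ and $z_0(s)+\Delta_k$, both of which lie in $A(s)$. If $h>0$ we apply (Q), and if $h=0$ there is nothing to prove.

Finally, let $\lambda\ge0$ be smooth, small in $C^1$ and zero exactly on $E$, with $\lambda(s_k)\le h_k$. Set $z=z_1+\lambda e$. Then $z=z_0$ on $E$, and $(s,z(s))\in G$ for $s\notin E$ by (Q). Also

$$z(s_k)-y_k=(h_k+\lambda(s_k))\,e(s_k),$$

so that (4.5) holds.

If $A$ and $z_0$ are constant, the time of a probe may be chosen independently of its other components, and $J_k$ need not be shrunk. In that case we fix $s_k$, $J_k$ and $\chi_k$ first. We then take $|y_k-z_0|$ and $h_k$ so small that the $k$th term of (5.1) has $C^k$ norm at most $2^{-k}$. This makes $z$ smooth.

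*Optimality.*

Let $x=z+\xi$ be any arc with $\xi(0)=0$ and $x(s)\in A(s)$ for $s\in D$. With $M$ and $W$ as in Lemma 4.4, put

$$\Omega=W+\int_0^1\rho(|\xi|)\,dt.$$

We claim that

$$\zeta\cdot\xi(t)\le4\Omega\qquad\text{for }(t,\zeta)\in\Sigma. \tag{5.2}$$

This is clear if $W\ge M/4$. Otherwise the bound $M\le m_1/2+W$ shows that $0<M\le m_1$, and (5.2) follows from the two assertions of Lemma 4.4.

Next take a probe $(s,y,\zeta)$ with $|y-z_0(s)|\le\delta$. Insert the point $y+h(e(s)+\zeta)$ in (2.1) and let $h\downarrow0$. We find $\zeta\cdot e(s)\le-1$. In the limit, $\zeta\cdot e(t)\le-1$ on $\Sigma$. The convex cone generated by $S(t,z_0(t))$ is therefore closed, and for $\nu$-almost every $t$ we may write

$$\gamma(t)=\sum_i\lambda_i\zeta_i,\qquad (t,\zeta_i)\in\Sigma,\quad\lambda_i\ge0,\quad\sum_i\lambda_i\le L|\gamma(t)|.$$

Write $|\eta|$ for the total variation of $\eta$, and put $R=1+4L|\eta|$. Fubini's theorem and (5.2) give

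$$\int_0^1P\cdot\dot\xi\,dt=-\int\xi\cdot d\eta\ge-(R-1)\,\Omega. \tag{5.3}$$

For problem (a), take

$$l=b(t)P(t)\cdot u+R\rho(|x-z(t)|).$$

The coefficient $q=bP$ is smooth, since $P$ is bounded and locally constant off $E$. Every trajectory has $W=0$, and its cost is $\int P\cdot\dot\xi\,dt+R\Omega$.

For problem (b), write $w=u-\dot z(t)$ and take

$$l=P(t)\cdot w+|w|^2+R\,(|w|-b(t))^++R\rho(|x-z(t)|).$$

The cost is now $\int(P\cdot\dot\xi+|\dot\xi|^2)\,dt+R\Omega$.

In both cases (H1)–(H3) hold. By (5.3) the cost is at least $\Omega$, which is positive unless $\xi=0$, while the cost of $z$ is zero. Thus $z$ is the only optimal trajectory, even among those which satisfy the constraint only on $D$.

*Verification of (H4).*

Choose trajectories $z+\xi_k$ whose penalized costs are within $1/k$ of $\inf(P_k)\le0$. In either problem the unpenalized cost is bounded below and the $\dot\xi_k$ are bounded in $L^2$. Along a subsequence, $\dot\xi_k\to\dot\xi$ weakly in $L^2$ and $\xi_k\to\xi$ uniformly. In problem (a) the bound $|\dot\xi|\le b$ is preserved.

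The penalty terms are bounded, so $\int_Ig^+(t,z+\xi)\,dt=0$. By Lemma 4.1, $z+\xi$ satisfies the constraint on $D$, and its cost is therefore nonnegative. Lower semicontinuity of the convex cost gives $\lim_k\inf(P_k)\ge0=\inf(P)$. This is (H4).

*The Multipliers.*

Let $(c,p,\eta')$ be a multiplier. Along $z$ the $x$-derivatives of $f$ and $l$ vanish. Thus (3.1) and (3.2) give $p(t)=-\eta'([t,1])$.

For $t\notin E$ the optimal control is interior to the control set, and the function in (3.3) is differentiable there. Hence $p=|c|P$ almost everywhere off $E$. The complement of $E$ is open and dense, so left continuity extends this identity to $(0,1]$. Since $0$ is not a contact time, neither measure has an atom there. It follows that $\eta'=|c|\eta$ and $p=|c|P$.

Conversely, $(-1,P,\eta)$ satisfies (3.1)–(3.3) by inspection. The measure $\eta$ is carried by contact times because $N=\{0\}$ on $G$. Theorem 3.2 is proved. ∎

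*Proof of Corollary 3.3.* Given $0\ne\gamma\in N(t,x)$, apply Theorem 3.2 with $E=\{t\}$ and $\eta=\gamma\delta_t$. The principle with $\Gamma$ supplies a measure $\nu=a\delta_t$ and a vector $\gamma'\in\Gamma(t,x)$ with $a\gamma'=|c|\gamma$. If $c=0$, then $p=0$, so $a>0$ and $\gamma'=0$. This has been excluded. Hence $c\ne0$, and $\gamma$ is a positive multiple of $\gamma'$. ∎

*Proof of Corollary 3.4.* Let $T_0$ be the union of the finite sets among the $T(V_i)$, where $\{V_i\}$ is a countable base. Suppose $t\notin T_0$ and $\zeta\in\bar S(t,x)$. Every basic neighbourhood of $(t,x,\zeta)$ then contains a probe with time different from $t$.

We may therefore repeat the construction with $E=\{t\}$, $D=(0,1)\setminus\{t\}$, and $\bar S$ in place of $S$. Only the verification of (H4) used the fact that $D$ avoids $Z$. The argument for Corollary 3.3 now applies. ∎

## 6. SETS WITHOUT THE CONE CONDITION

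Now let $A$ be a fixed closed set, with $g=d_A$ and $I=[0,1]$. Where $A$ is not epi-Lipschitzian we have $0\in\operatorname{co}S$, and Theorem 3.1 is vacuous. We show that no other choice of directions repairs this.

Call $A$ *accessible at $x_0$* if points $y\in A$ near $x_0$ can be joined to $x_0$ by paths in $A$ whose lengths tend to zero as $y\to x_0$. Closed convex sets, closed $C^1$ submanifolds, and finite unions of these are accessible at every point.

**THEOREM 6.1.** *Suppose that $A$ is accessible, but not epi-Lipschitzian, at $x_0\in A$. Then there is a problem of the form (a) in Theorem 3.2, with $z$ Lipschitz and $C_0=C_1=\mathbb R^n$, which satisfies (H1)–(H4), has $z$ as its only optimal trajectory, and has no multiplier other than $(0,0,0)$.*

*Proof.* Let $S_0$ be the set of unit limiting normals at $x_0$. The normal cone contains a line, so $0\in\operatorname{co}S_0$. Hence there is $\zeta_0\in S_0$ such that $-\zeta_0$ is a nonnegative combination of elements of $S_0$. Put

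$$t_i=\tfrac12-2^{-i}\quad(i\ge2),\qquad E=\{\tfrac12,t_2,t_3,\dots\},\qquad\Sigma=E\times S_0.$$

Choose probes satisfying (4.2) as in Section 5, fixing the times $s_k$ and the disjoint intervals $J_k$ first. Take $y_k$ so near $x_0$ that a path in $A$ of length at most $|J_k|/2$ joins the two. During $J_k$, let $z$ run out along this path and back with speed at most one, and with $z(s_k)=y_k$. Elsewhere let $z=x_0$. Then (4.5) holds. Choose $m_j$, $b$ and $\rho$ as before.

Let $P=\zeta_0$ on the intervals $(t_i,t_{i+1})$ with $i$ even, and $P=0$ elsewhere. We claim that there is a constant $C$ such that

$$\Big|\int_0^1P\cdot\dot\xi\,dt\Big|\le C\int_0^1\rho(|\xi|)\,dt \tag{6.1}$$

whenever $z+\xi$ is feasible and $|\dot\xi|\le b$. Put $M=\max_E|\xi|$. There are three cases.

If $M=0$, the left side vanishes.

If $M>m_1$, the left side is at most $M/2$. Also $|\xi|\ge M/2$ on $[0,1]$, so (4.4) with $j=1$ gives (6.1).

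If $m_{j+1}<M\le m_j$, Lemma 4.4 and the choice of $\zeta_0$ give $|\zeta_0\cdot\xi|\le C'8^{-j}M$ on $E$. The intervals with $i<j$ therefore contribute at most $2C'j8^{-j}M$ to the left side. The remaining intervals lie within $2^{-j}$ of $\frac12$, and by (4.3) they contribute at most $8^{-j}M$. As $j8^{-j}\le4^{-j}$, the second assertion of Lemma 4.4 gives (6.1).

Take $l=bP\cdot u+(C+1)\rho(|x-z(t)|)$. By (6.1), $z$ is the only optimal trajectory. Hypothesis (H4) is verified as in Section 5; the free initial values stay bounded because $\rho(r)\to\infty$ as $r\to\infty$.

For any multiplier, (3.3) gives $p=|c|P$ a.e. But $P$ does not agree almost everywhere with a function of bounded variation. So $c=0$, and $p=0$ on $(0,1]$. Conditions (3.1) and (3.2) then give $p(0)=0$ and $\eta=0$. ∎

**COROLLARY 6.2.** *Let $A$ be closed and accessible at each of its points. The following are equivalent.*

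*(i) Every solution of every problem with the constraint $x(t)\in A$ which obeys (H1)–(H3) has a nonzero multiplier $(c,p,\eta)$.*

*(ii) $A$ is epi-Lipschitzian at each of its points.*

*When they hold, the direction of $\eta$ may always be taken in Clarke's normal cone, and no ray of that cone can be omitted at any point of $A$.*

*Proof.* By Theorem 6.1, (i) implies (ii). Under (ii) we have $0\notin\operatorname{co}S$ everywhere, so in Theorem 3.1 the condition $\nu\ne0$ implies $\eta\ne0$. This gives (i). Constant arcs in $A$ are qualified under (ii), and the last assertion follows from Corollary 3.3. ∎

Accessibility cannot simply be dropped. Let $A$ consist of a closed half-space and a sequence of disjoint closed balls outside it, shrinking to one of its boundary points. Then (ii) fails. Yet (i) holds, since each arc stays in a single piece and Theorem 3.1 may be applied to that piece.
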